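# How Many Bids Does a Campaign Need? Tight Guarantees for Concise Bidding on Auction Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser with many keywords and several budgets would like to manage only a few distinct bids. We determine what this restriction costs. We consider click maximization under $r$ spending limits on arbitrary, possibly overlapping, sets that together cover the keywords. Each keyword has an *auction landscape*, such as that of a single generalized second-price auction, or any first-price or truthful landscape.

For all $k$ and $r$, randomized strategies that use at most $k$ bids at a time and meet the budgets in expectation can secure a fraction
$$1-\frac{1}{m(k/r)}$$
of the unrestricted optimum, and no larger fraction can be guaranteed. Here $m(t)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $t$. Since $m(1)=e$, the case $k=r=1$ gives the $1-1/e$ bound known for uniform bidding. With $r$ additional bids, the set of bids can be fixed in advance. Thus, with budgets met in expectation, $r/(2\epsilon)+O(r)$ bids are sufficient, and in the worst case necessary, to lose at most an $\epsilon$ fraction of the clicks.

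Finally, for constant $r$ and the same landscapes, we obtain a polynomial-time approximation scheme (PTAS) for the deterministic problem with hard budgets and an arbitrary number of bids.

*Key words:* Internet Advertising, Budget Constraints, Concise Bidding, Uniform Bidding, Renewal Function.

## 1. Introduction

Search advertisers may set a separate bid on each of thousands of keywords, but such a campaign is hard to understand and maintain. Feldman et al. (2007) showed that, under a single budget, randomizing over uniform bids earns a $1-1/e$ fraction of the optimal clicks. Asadpour et al. (2019) proposed *concise bidding*, in which the keywords share $k$ bids and the campaign may have several overlapping budgets.

Their algorithms are measured against the best solution with $k$ bids. This leaves open how good that solution is. Their experiments suggest that a few bids capture nearly everything, and they close by asking how the optimum depends on $k$ and how $k$ should be chosen. We answer the worst-case version of this question for auction landscapes.

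### 1.1. Motivations and Challenges

A campaign with $r$ budgets on disjoint markets may face $r$ unrelated price scales. It must divide its bids among them, so one cannot expect more than what $k/r$ bids achieve in one market.

Overlapping budgets look much worse. If budget $q$ has shadow price $\lambda_q$, a keyword charged to a set $T$ of budgets is worth buying up to the price $1/\sum_{q\in T}\lambda_q$ per click. There may be $2^r-1$ such thresholds, and one set of bids must serve them all. We show that overlap nevertheless leaves the worst-case ratio of randomized strategies exactly as it is for disjoint markets.

### 1.2. Our Results and Techniques

All three theorems concern the model of Section 3.1: auction landscapes, budgets that limit the total payment on sets of keywords, and every keyword in at least one such set. We write $\mathsf{OPT}_\infty$ for the optimal expected clicks with arbitrarily many bids.

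**THEOREM 1.** *For all $k,r\ge1$, some mixed $k$-bid strategy meets the budgets in expectation and earns at least $(1-1/m(k/r))\,\mathsf{OPT}_\infty$ clicks. It can be computed in polynomial time, with $k$ and $r$ part of the input. For every $k$ and $r$ the factor is best possible, even for disjoint budgets and generalized second-price (GSP) auctions.*

For $k/r=1,2,3,4$ the factor is about $0.632$, $0.786$, $0.850$ and $0.885$. For $k\le r$ it equals $1-e^{-k/r}$. It does not depend on the number of keywords or the range of prices.

A mixed strategy may change its set of bids from day to day. This can be avoided with one extra bid per budget.

**THEOREM 2.** *There is a fixed menu of at most $k+r$ bids on which some strategy meets the budgets in expectation and earns at least $(1-1/m(k/r))\,\mathsf{OPT}_\infty$ clicks. A deterministic plan on this menu meets the budgets exactly as stated and loses at most a further $r\,v_{\max}$ clicks, where $v_{\max}$ is the most clicks available from one keyword.*

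We have $2t\le m(t)\le2t+1$. Hence the menu size needed to guarantee $(1-\epsilon)\mathsf{OPT}_\infty$, with budgets met in expectation, lies between $r/(2\epsilon)-r/2$ and $\lceil r/(2\epsilon)\rceil+r$.

**THEOREM 3.** *For constant $r$, finding the best deterministic $k$-bid plan under hard budgets admits a PTAS, with $k$ part of the input and no assumption on the size of keywords.*

Theorem 1 comes from one decreasing curve of bids that serves all $2^r-1$ thresholds. We show that each budget delays the arrival of this curve at zero by at most $k/r$, in an amortized sense. Theorem 2 removes the randomness of systematic sampling one binary digit at a time, at geometrically decreasing cost. Theorem 3 uses Theorem 2 to round a linear program.

## 2. Related Work

The closest result is that of Feldman et al. (2007), who prove the tight $1-1/e$ bound for uniform bidding with one budget. Our reduction to priced items builds on their click-price curve, and our tight instances adapt their use of slots with equal click rates. Their guarantee also covers keywords that match overlapping queries, which we do not consider. We know of no earlier guarantee against $\mathsf{OPT}_\infty$ that tends to one as $k$ grows, independently of the number of keywords and the price range.

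For constant $r$, Asadpour et al. (2019) give a PTAS for constant $k$ and a $0.35$-approximation for arbitrary $k$. Their landscapes are more general than ours. Some structure is necessary for Theorem 3, because with completely arbitrary landscapes the problem contains maximum coverage, which has no PTAS unless $\mathsf P=\mathsf{NP}$ (Feige 1998). Bateni et al. (2014) study a different restricted language, multiplicative bid adjustments.

Bidding according to shadow prices is standard in autobidding (Aggarwal et al. 2019). With one budget and one bid, our dual problem mirrors the minimax-regret pricing problem of Bergemann and Schlag (2008). Losses inversely proportional to menu size also appear in robust pricing (van Eck et al. 2026).

We use systematic sampling (Madow 1949), enumeration of large items followed by vertex rounding (Frieze and Clarke 1984), and the theorem of Hobby and Rice (1965). Repeated halving is familiar from necklace splitting (Alon 1987), and Lazarev and Lieb (2013) study a version of the Hobby–Rice theorem with phase functions.

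## 3. Preliminaries

We write $[r]=\{1,\dots,r\}$ and $a_+=\max\{a,0\}$.

### 3.1. Formal problem definition

A bid $b\ge0$ on keyword $w\in\mathcal K$ earns $v_w(b)$ clicks for a payment $p_w(b)$. Both functions are nonnegative and nondecreasing. The function $v_w$ is a right-continuous step function with finitely many jumps, taken to be zero for $b<0$. Let $\theta_w(b)$ be the least bid that earns $v_w(b)$ clicks.

**DEFINITION 1.** A keyword has an *auction landscape* if one of the following holds for all $b$:

- **(A)** $\theta_w(b)\,v_w(b)\le p_w(b)\le b\,v_w(b)$.
- **(B)** $p_w(b)=\sum_{\pi\le b}\pi\cdot(\text{jump of }v_w\text{ at }\pi)$.

Condition (A) holds for a GSP auction against fixed competing bids, and for first-price payments with any click curve. Condition (B) is the payment rule of truthful auctions, including VCG, with any click curve. Different keywords may have different types. A keyword that pools several different GSP auctions need not satisfy either condition.

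The payment on $w$ counts toward every budget in a nonempty set $T_w\subseteq[r]$, and budget $q$ has limit $L_q$. Let $B$ be the set of jump points of all the $v_w$. Rounding a bid down to $B$ preserves clicks and does not raise the payment, so we may restrict bids to $B$. The input lists $v_w$ and $p_w$ on $B$. A *menu* is a subset of $B$.

**PROBLEM 1.** Maximize the expected clicks, subject to the budgets in expectation, over one of the following classes.

- A *$k$-bid plan* assigns a bid or no bid to each keyword, using at most $k$ distinct bids. This is the deterministic problem of Asadpour et al. (2019).
- A *strategy on a fixed menu* $M$ gives each keyword a lottery over $M$ and no bid.
- A *mixed $k$-bid strategy* is a distribution over $k$-bid plans.

The benchmark $\mathsf{OPT}_\infty$ is the best value on the full menu $B$. It is attained by a *fractional solution* $x$ of a linear program, where $x_{w,b}$ is the probability of bidding $b$ on $w$.

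**REMARK 1.** Suppose a click on $w$ is worth $a_w>0$ and the advertiser submits the bid $a_wb$. The landscape $b\mapsto(a_wv_w(a_wb),\,p_w(a_wb))$ inherits (A) or (B). Our theorems therefore also cover weighted clicks with $k$ distinct *bid multipliers*.

### 3.2. Approach

**Observation 1: Landscapes Reduce to Items.** An *item* $i$ has a size $\mu_i$, a price $\pi_i\in B$ and a nonempty set $T_i$ of budgets. For a menu $M$, let $\pi^M$ be the least element of $M$ that is at least $\pi$, or $\infty$ if there is none.

A *purchase at $M$* is a vector of fractions $z_i\in[0,1]$, with $z_i=0$ whenever $\pi_i^M=\infty$. It earns $\sum_i\mu_iz_i$ clicks, and item $i$ charges $\mu_iz_i\pi_i^M$ to each budget in $T_i$.

To each pair $(w,b)$ with $v_w(b)>0$ we attach items with budget set $T_w$. Under (A) there is one item, of size $v_w(b)$ and price $\theta_w(b)$. Under (B) there is one item for each jump of $v_w$ at a point $\pi\le b$, with the jump as its size and $\pi$ as its price. In both cases the prices are at most $b$, the sizes sum to $v_w(b)$, and $\sum_i\mu_i\pi_i\le p_w(b)$.

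**LEMMA 1.** *For every purchase at $M$ of the items of $(w,b)$, some lottery for $w$ over $M$ and no bid earns the same expected clicks at no greater expected payment.*

*Proof.* Under (A), the bid $\pi_i^M$ earns at least $\mu_i$ clicks at a price of at most $\pi_i^M$ each. Use it with the appropriate probability.

Under (B), let $b_1<b_2<\cdots$ be the elements of $M$. Let $C$ be the clicks of the purchase, and let $C_l$ be those coming from items with $\pi_i^M\le b_l$. Then $C_l\le v_w(b_l)$. Raising the bid to $b_l$ from the preceding option adds clicks that cost at most $b_l$ each. So the lottery over two consecutive options that earns $C$ clicks pays at most
$$\int_0^C\min\{b_l:v_w(b_l)\ge a\}\,da\le\int_0^C\min\{b_l:C_l\ge a\}\,da=\sum_i\mu_iz_i\pi_i^M.\qquad\square$$

The *items of a fractional solution* $x$ are the items of all pairs $(w,b)$, with sizes multiplied by $x_{w,b}$. Their total size $W$ is the value of $x$, and they are *affordable*:
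$$\sum_{i:\,q\in T_i}\mu_i\pi_i\le L_q\qquad\forall q\in[r].\tag{1}$$
Any purchase of these items at $M$ can be implemented on the menu $M$. Keyword $w$ draws $b$ with probability $x_{w,b}$ and then uses the lottery of Lemma 1.

**Observation 2: Systematic Sampling Is Optimal for Items.** Let $y\in[0,1]^B$ with $\sum_by_b\le k$, and put $S(b)=\sum_{b'\ge b}y_{b'}$. For real $u$, define
$$M(u)=\{b\in B:\ (S(b)-y_b+u,\ S(b)+u]\text{ contains an integer}\}.$$
This is a step function of $u$ with period one and at most $|B|+1$ values, and $|M(u)|\le k$. For uniform $u\in[0,1)$,
$$\Pr[M(u)\text{ meets }[b,b']]=\min\Big\{1,\sum_{b\le b''\le b'}y_{b''}\Big\}.\tag{2}$$

**LEMMA 2.** *Among random purchases with menus of size at most $k$ and expected charges within the budgets, an optimal one has the form $(M(u),z(u))$, where $u$ is uniform and $z(u)$ depends only on $M(u)$. It can be computed in polynomial time.*

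*Proof.* Consider the linear program in $y$ as above and variables $0\le z_{i,b}\le y_b$ for $b\ge\pi_i$. It maximizes $\sum\mu_iz_{i,b}$ subject to $\sum_bz_{i,b}\le1$ for every $i$, and $\sum_{i:q\in T_i}\sum_b\mu_i\,b\,z_{i,b}\le L_q$ for every $q$. It is a relaxation: take $y_b=\Pr[b\in M]$ and $z_{i,b}=\mathbf E[z_i\mathbf 1\{\pi_i^M=b\}]$.

Conversely, (2) gives $\Pr[\pi_i^{M(u)}\le b]\ge\sum_{b'\le b}z_{i,b'}$. So we can couple $u$ with a random bid that equals $b$ with probability $z_{i,b}$, is otherwise absent, and is never below $\pi_i^{M(u)}$. Let $z_i(u)$ be the probability, given $M(u)$, that this bid is present. $\square$

**Observation 3: Few Keywords Need to Randomize.** Optimizing on a fixed menu is a linear program with one equality per keyword and $r$ inequalities. A vertex has at most $|\mathcal K|+r$ positive variables, counting those for no bid. Hence at most $r$ keywords randomize, and dropping them leaves a feasible plan.

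### 3.3. The renewal function

The function $m$ is zero for $t<0$ and satisfies
$$m(t)=1+\int_{t-1}^tm(u)\,du\qquad(t\ge0).$$
Thus $m(t)=e^t$ on $[0,1]$ and $m(t)=e^{t-1}(e+1-t)$ on $[1,2]$. On $(0,\infty)$, its derivative is the sum of the convolution powers of the uniform density. Iteration therefore gives the standard comparison principle for bounded measurable functions on $[0,T]$:
$$g(t)\ge f(t)+\int_{(t-1)_+}^tg\ \ \text{ for all }t\quad\Longrightarrow\quad g(t)\ge f(t)+\int_0^tf(u)\,m'(t-u)\,du.\tag{3}$$
The same holds with both inequalities reversed. The next lemma is proved in the appendix.

**LEMMA 3.** *Let $R(t)=m(t)-2t$.*

*(a) $|m'(t)-2|\le(3-e)/t$ for $t>1$.*

*(b) $0.657\le R(t)\le e-2$ for $t\ge1$, and $0\le R(t)\le\max\{e-2,\,1-0.8t\}$ for $t\ge0$.*

*(c) $m(t)/t$ is nonincreasing for $t>0$.*

## 4. The Exact Guarantee

Throughout this section,
$$\tau=k/r,\qquad N=m(\tau),\qquad\delta=1/N,\qquad\alpha=1-\delta.$$

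### 4.1. One Curve for All Thresholds

Let $0<\lambda_1\le\dots\le\lambda_r$, and let $\Sigma$ be the set of sums of nonempty subfamilies. Put $V(s)=\infty$ for $s<0$, and define
$$V(s)=\max_{\sigma\in\Sigma}\Big\{\int_{s-1}^s\min\{V(u),N/\sigma\}\,du-\frac1\sigma\Big\}\qquad(s\ge0).\tag{4}$$
This is a Volterra equation with a Lipschitz right-hand side, so Picard iteration gives a unique continuous solution on $[0,\infty)$. The iteration, started from $\infty$, preserves the property of being nonincreasing. Hence $V$ is nonincreasing, and $V(0)=(N-1)/\lambda_1$.

For $r=1$ the solution is $(N-m(s))/\lambda_1$, which reaches zero at time $\tau$. The heart of the paper is the corresponding bound for all $r$.

**LEMMA 4.** $V(r\tau)\le0$.

*Proof.* Put $c=\max\{\tau,1\}$ and $A=N/c$. Then $\alpha c\le\tau$. By Lemma 3(b), or directly if $\tau<1$,
$$A\le2+(e-2)/c\le e.\tag{5}$$
Let $P_j=\lambda_1+\dots+\lambda_j$, with $P_0=0$, and define
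$$\rho_j=P_{j-1}/\lambda_j,\qquad s_j=(j-1)\tau-\alpha c\rho_j\quad(j\in[r]),\qquad s_{r+1}=r\tau.$$
Since $\rho_{j+1}\le1+\rho_j$, we have $0=s_1\le\dots\le s_{r+1}$. We prove by induction on $j$ that
$$P_jV(s)\le A(j\tau-s)\qquad\text{for }s_j\le s\le s_{j+1}.\tag{6}$$
The case $j=r$ and $s=r\tau$ is the lemma.

**Stage i: setting up phase $j$.** Scaling all the $\lambda$'s scales $V$ inversely, so assume $\lambda_j=1$. Write $\rho=\rho_j=P_{j-1}$, so that $P_j=1+\rho$, and let
$$F(t)=N-V(s_j+t).$$
The function $F$ is nondecreasing, and $F(0)\ge1$. The latter follows from (6) for $j-1$, or from the value of $V(0)$ if $j=1$.

Fix $t^*\in[0,s_{j+1}-s_j]$, and note that $t^*\le\tau+\alpha c\rho$. Inequality (6) at $s_j+t^*$ is equivalent to
$$(1+\rho)F(t^*)\ge N+\rho+A(t^*-\tau).\tag{7}$$

Suppose that some $\sigma>P_j$ attains the maximum in (4) at a time in $[s_j,s_j+t^*]$. Then $j<r$ and $\sigma\ge\lambda_{j+1}$. From that time on,
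$$V\le(N-1)/\lambda_{j+1}=A(j\tau-s_{j+1})/P_j,$$
which implies (6) at $s_j+t^*$. We may therefore assume that every maximizer in this time interval is at most $1+\rho$.

**Stage ii: what the preceding phase supplies.** If $N>2.4$ and $0<\rho\le0.61$, define
$$\beta(t)=\min\Big\{\Big(\frac1\rho-1\Big)t,\ \int_0^{(\alpha-t)_+}\Big(1-\frac{eu}{\rho}\Big)_+du\Big\}.$$
Otherwise let $\beta\equiv0$. We claim that
$$\beta(t)\le\int_{t-\alpha}^0F(u)_+\,du\qquad(0\le t\le\alpha).\tag{8}$$
Only the first case needs an argument. There $j\ge2$ and $\tau>0.875$, which gives $\alpha c\rho+\rho/e\le\tau$. So for $0\le u\le\rho/e$ we have $s_j-u\ge(j-2)\tau\ge s_{j-1}$. Then (6) for $j-1$ yields $F(-u)\ge1-Au/\rho\ge1-eu/\rho$, and (8) follows.

**Stage iii: a linear inequality.** Let $\chi(t)=\min\{1,N(t-\alpha)_+\}$. We show that for $0\le t\le t^*$,
$$F(t)\ge1-\frac{\rho}{1+\rho}\,\chi(t)+\beta(t)+\int_{(t-1)_+}^tF(u)\,du.\tag{9}$$
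Let $\sigma$ be a maximizer at time $s_j+t$. Put $\eta=1-1/\sigma$ and $g(u)=\max\{F(u),N\eta\}$. Equation (4) becomes
$$F(t)=1-\eta+\int_{t-1}^tg(u)\,du.$$
Since $\eta\le\rho/(1+\rho)$ and $g\ge F$, this proves (9) for $t\ge1$. For $t<1$ there are three cases.

- *$\sigma\ge1$ and $\alpha\le t<1$.* Bound $g$ below by $N\eta$ on $[t-1,0]$. This gives $F(t)\ge1-\eta\chi(t)+\int_0^tF$, and $\beta(t)=0$.

- *$\sigma\ge1$ and $t<\alpha$.* The interval $[t-1,t-\alpha]$ has length $\delta$, so it contributes at least $\eta$. Since $\eta\ge0$, we have $g\ge F_+$, and by (8) the interval $[t-\alpha,0]$ contributes at least $\beta(t)$.

- *$\sigma<1$.* Then $\sigma$ uses only indices below $j$, so $\sigma\le\rho$. Equation (4) at time $s_j$ gives $1\le F(0)\le1-\eta+\int_{-1}^0g$. As $g$ is nondecreasing, $\int_{t-1}^0g\ge(1-t)\int_{-1}^0g\ge(1-t)\eta$. Hence $F(t)\ge1+t(1/\sigma-1)+\int_0^tF$, and $t(1/\sigma-1)\ge\beta(t)$.

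**Stage iv: solving the inequality.** The function $\chi$ is the average of $\mathbf 1\{t\ge a\}$ over $a\in[\alpha,1]$. The solution in (3) corresponding to $f=\mathbf 1\{t\ge a\}$ is $m(t-a)$. Applying (3) to (9) therefore gives
$$(1+\rho)F(t)\ge m(t)+\rho+\rho D(t)+(1+\rho)\Gamma(t),$$
where
$$D(t)=\int_{t-1}^tm-N\int_{t-1}^{t-\alpha}m,\qquad\Gamma(t)=\int_0^t\beta(u)\,m'(t-u)\,du.$$
Both are nonnegative, because $m$ is nondecreasing. Inequality (7) now follows from the next claim, which no longer involves $V$. Its proof is in the appendix.

**CLAIM 1.** *For $0\le t\le\tau+\alpha c\rho$, we have $N+A(t-\tau)-m(t)\le\rho D(t)+(1+\rho)\Gamma(t)$.*

This completes the induction. $\square$

### 4.2. From the Curve to a Strategy

**LEMMA 5.** *For affordable items of total size $W$, some random purchase with menus of size at most $k$ has expected charges within the budgets and earns at least $\alpha W$ expected clicks.*

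*Proof.* For $\lambda\ge0$, write $\sigma_i=\sum_{q\in T_i}\lambda_q$. By linear programming duality, the best value of a random purchase is
$$\min_{\lambda\ge0}\Big\{\sum_q\lambda_qL_q+\max_{|M|\le k}\sum_i\mu_i(1-\sigma_i\pi_i^M)_+\Big\},$$
where a term with $\pi_i^M=\infty$ is zero. By continuity it suffices to consider strictly positive $\lambda$. By (1), $\sum_q\lambda_qL_q\ge\sum_i\mu_i\sigma_i\pi_i$. It is thus enough to find a random menu with
$$\mathbf E\big[\min\{\sigma\pi^M,1\}\big]-\sigma\pi\le\delta\qquad\forall\sigma\in\Sigma,\ \pi\in B.\tag{10}$$

Draw $U$ uniformly from $[0,1)$, and take the bids $V(U+a)/N$ for $a=0,\dots,k-1$. Round each down to $B$, and discard those below $\min B$.

If $\pi\ge V(0)/N$, then $\sigma\pi\ge\alpha$, and (10) holds. Otherwise, Lemma 4 and continuity give $s\in(0,k]$ with $V(s)=N\pi$. The last point of $U+\mathbb Z$ not exceeding $s$ is uniform on $(s-1,s]$. When that point is nonnegative, it almost surely supplies a bid of at least $\pi$. By (4),
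$$\mathbf E\big[\min\{\sigma\pi^M,1\}\big]\le\frac\sigma N\int_{s-1}^s\min\{V(u),N/\sigma\}\,du\le\frac\sigma N\Big(V(s)+\frac1\sigma\Big)=\sigma\pi+\delta.\qquad\square$$

The algorithm for Theorem 1 is now immediate. Compute an optimal fractional solution and form its items. Compute the random purchase of Lemma 2 and implement it by Lemma 1. By Lemma 5, it earns at least $\alpha\,\mathsf{OPT}_\infty$ clicks. The curve $V$ is needed only in the analysis.

### 4.3. Upper Bound for the Guarantee

Fix an integer $G\ge2$ and the grid $\{1/G,2/G,\dots,1\}$. For a subset $M$ of the grid and $b\in[0,1]$, call $\min\{b^M,1\}-b$ the *regret* of $M$ at $b$.

**CLAIM 2.** *There is a distribution $\nu$ on the grid such that every random subset $M$ of the grid with $\mathbf E|M|\le\tau$ has expected regret at least $\delta-1/G$ at a point drawn independently from $\nu$.*

*Proof.* By the minimax theorem, it suffices to find a grid point of such regret for each random $M$. Let $d$ be the largest expected regret on the grid. The expected regret is then at most $d'=d+1/G$ on all of $[0,1]$.

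Let $n(a)=\mathbf E|M\cap[1-a,1]|$. For $z<a$, the probability that $M$ meets $[1-a,1-z)$ is at most $\min\{1,n(a)-n(z)\}$. Considering the regret at $1-a$, we obtain
$$a\le d'+\int_0^a\min\{1,n(a)-n(z)\}\,dz.$$
Let $Y(s)$ be the length of the initial interval $\{z\in[0,1]:n(z)\le s\}$. If $n(a)\le s$, the last integral is at most
$$\int_0^1\min\{1,(s-n(z))_+\}\,dz=\int_{s-1}^sY(u)\,du.$$
Hence $Y(s)\le d'+\int_{s-1}^sY$ for $s\ge0$, and $Y=0$ for $s<0$. By the reverse form of (3), $1=Y(\tau)\le d'm(\tau)$. $\square$

Write $\nu_i$ for the mass of $i/G$. For $q\in[r]$ and $i\in[G]$, create a keyword $(q,i)$ charged to budget $q$ alone. Its GSP auction has competing bids $lG^{q-1}$ for $l=i,\dots,G$, and $G-i+1$ slots, each yielding $\nu_i$ clicks. Ties favor our advertiser. Let $L_q=\sum_i\nu_i\,i\,G^{q-1}$. All available clicks are affordable, so $\mathsf{OPT}_\infty=r$.

For a $k$-bid plan, define
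$$M_q=\{\lfloor b/G^{q-1}\rfloor/G:\ b\text{ is a bid of the plan in }[G^{q-1},G^q)\}.$$
Then $\sum_q|M_q|\le k$. On keyword $(q,i)$, the clicks minus $G^{-q}$ times the payment are at most $\nu_i(1-\min\{(i/G)^{M_q},1\})$.

For a feasible mixed strategy, take expectations, sum over $i$, and use budget $q$. The expected clicks of group $q$ are at most one minus the expected regret of $M_q$ against $\nu$. For a uniformly random $q$, the set $M_q$ has expected size at most $k/r$. By Claim 2, the strategy earns at most $r(1-\delta+1/G)$ clicks. Letting $G\to\infty$ completes the proof of Theorem 1. $\square$

## 5. Fixing the Menu

We use the following theorem of Hobby and Rice (1965). For integrable real functions $f_1,\dots,f_r$ on an interval, there are at most $r$ cut points such that $\int(-1)^{\psi}f_q=0$ for all $q$, where $\psi(\omega)$ is the number of cuts to the left of $\omega$.

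**LEMMA 6.** *For every random purchase with menus of size at most $k$ and expected charges within the budgets, some purchase at a single menu of size at most $k+r$ stays within the budgets and earns at least as many clicks.*

*Proof.* By Lemma 2, assume that the random purchase is $(M(u),z(u))$. Lay the items along $[0,W]$ in decreasing order of price, with item $i$ occupying length $\mu_i$. For a point $\omega$ of item $i$, write $\pi(\omega)=\pi_i$ and define
$$g_0(\omega,u)=z_i(u),\qquad g_q(\omega,u)=z_i(u)\,\pi_i^{M(u)}\,\mathbf 1\{q\in T_i\}\quad(q\in[r]),$$
with $0\cdot\infty=0$. For a step function $\varphi$ on $[0,W]$, let
$$H_q^l(\varphi)=\int_0^W2^{-l}\sum_{a=0}^{2^l-1}g_q\big(\omega,\varphi(\omega)+a2^{-l}\big)\,d\omega.$$
As $n\to\infty$, the numbers $H_q^n(0)$ converge to the expected clicks ($q=0$) and charges ($q\in[r]$) of the random purchase.

*Removing one random bit.* Let $E_q$ and $O_q$ be the integrands of $H_q^{l-1}(\varphi)$ and $H_q^{l-1}(\varphi+2^{-l})$. Then $H_q^l(\varphi)=\frac12\int(E_q+O_q)$. Apply the Hobby–Rice theorem to $E_q-O_q$ for $q\in[r]$, and put
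$$\varphi'=\varphi+2^{-l}\psi,\qquad\varphi''=\varphi+2^{-l}(\psi+1).$$
The integrand of $H_q^{l-1}(\varphi')$ is $E_q$ where $\psi$ is even and $O_q$ where $\psi$ is odd. For $\varphi''$ the roles are exchanged. Therefore
$$H_q^{l-1}(\varphi')=H_q^{l-1}(\varphi'')=H_q^l(\varphi)\qquad\forall q\in[r].$$
Moreover, the two values of $H_0^{l-1}$ average to $H_0^l(\varphi)$. We keep the function with the larger one.

Start from $\varphi=0$ and do this for $l=n,\dots,1$. Each step adds a nondecreasing function with values in $[0,(r+1)2^{-l}]$. We end with a nondecreasing $\varphi$ such that $0\le\varphi<r+1$, $H_0^0(\varphi)\ge H_0^n(0)$, and $H_q^0(\varphi)=H_q^n(0)$ for $q\in[r]$.

*Reading off the menu.* Define the *class* of $\omega$ as $\lfloor S(\pi(\omega))+\varphi(\omega)\rfloor\in\{0,\dots,k+r\}$. Let $M^*$ consist of the highest price in each nonempty class other than class $0$. Then $|M^*|\le k+r$.

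Suppose that $b=\pi(\omega)^{M(\varphi(\omega))}$ is finite. Some integer $J\ge1$ satisfies
$$S(b)-y_b+\varphi(\omega)<J\le S(b)+\varphi(\omega).$$
Since $\pi(\omega)\le b$, the class of $\omega$ is at least $J$. A point $\omega'$ with price above $b$ has $S(\pi(\omega'))\le S(b)-y_b$ and $\varphi(\omega')\le\varphi(\omega)$, so its class is below $J$. The highest price in the class of $\omega$ thus lies in $[\pi(\omega),b]$, and $\pi(\omega)^{M^*}\le b$.

Now buy, at $M^*$, the fraction of item $i$ given by the average of $z_i(\varphi(\omega))$ over its interval. This earns $H_0^0(\varphi)$ clicks and charges at most $H_q^0(\varphi)$ to budget $q$. Finally let $n\to\infty$. There are finitely many menus, and the purchases at each form a compact set, so a limit point proves the lemma. $\square$

*Proof of Theorem 2.* Apply Lemmas 5 and 6 to the items of an optimal fractional solution, and implement the purchase by Lemma 1. The deterministic plan comes from Observation 3. $\square$

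## 6. PTAS for Arbitrary $k$

We prove Theorem 3. Let $\epsilon=1/\ell$ for an integer $\ell>10$, and let $\mathsf{OPT}$ be the value of the best $k$-bid plan.

**Stage i: large keywords.** Enumerate the $r\ell$ keywords that earn the most clicks in an optimal plan, together with their bids. If that plan bids on fewer keywords, the enumeration finds all of it. Let $v^*\le\mathsf{OPT}/(r\ell)$ be the least number of clicks among the guessed keywords, and subtract their payments from the budgets.

On every other keyword $w$, allow only the bids with $v_w(b)\le v^*$. These form an initial segment of $B$, whose largest element we call $\kappa_w$. Discard $w$ if the segment is empty. Let $\mathsf{OPT}'$ be the clicks that the optimal plan earns on this residual instance. By Observation 3, an optimal residual strategy on any fixed menu can be made deterministic at a loss of at most $rv^*\le\epsilon\,\mathsf{OPT}$.

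If $k\le r\ell^2$, we finish by trying every menu of size at most $k$ that contains the guessed bids. Assume from now on that $k>r\ell^2$.

**Stage ii: rounding the linear program.** Solve the relaxation of Asadpour et al. (2019) on the residual instance. That is, find the best fractional solution $x$ on allowed bids subject to $x_{w,b}\le y_b\le1$ and $\sum_by_b\le k$. Its value is at least $\mathsf{OPT}'$.

By Lemmas 5 and 6, with $r\ell$ in place of $k$, the items of $x$ have a feasible purchase $z$ at a menu $M_0$ with $|M_0|\le r(\ell+1)$ that earns at least $(1-\epsilon)\mathsf{OPT}'$. We find such a pair by enumerating $M_0$ and solving a linear program for $z$.

The bids in $M_0$ may exceed the caps $\kappa_w$. To repair this, sample $M(u)$ from $y$, and let $\hat b_w(u)$ be its highest bid not exceeding $\kappa_w$, if there is one. By (2), for every allowed $b$,
$$\Pr[\hat b_w(u)\ge b]\ge\sum_{b'\ge b}x_{w,b'}.$$
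So $w$ can draw $b$ with overall probability $x_{w,b}$ in such a way that $b\le\hat b_w(u)$ always.

The items of $(w,b)$ have prices at most $b$. On the menu
$$\{b'\in M_0:b'\le\hat b_w(u)\}\cup\{\hat b_w(u)\},$$
these prices are therefore rounded up no further than on $M_0$. This menu contains only allowed bids. Applying Lemma 1 to it implements the purchase $z$ within the residual budgets in expectation.

**Stage iii: fixing the offsets.** Let $a_w=\sum_{b>\kappa_w}y_b$, and group the keywords by $\lfloor a_w/\ell\rfloor$. There are at most $k/\ell+1$ groups. The bid $\hat b_w(u)$, when it exists, is determined by $u$ and the least integer exceeding $a_w+u$. So for fixed $u$, one group uses at most $\ell+1$ bids outside $M_0$.

Each pair consisting of a group and a value of $M(u)$ has a conditional expected number of clicks and a conditional expected payment vector. Let every group choose its own distribution over the values of $M(u)$. Maximizing the clicks within the residual budgets is a linear program with one equality per group and $r$ inequalities. By Stage ii, its value is at least $(1-\epsilon)\mathsf{OPT}'$.

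An optimal vertex uses at most $k/\ell+1+r$ pairs. Let $M$ consist of the bids $\hat b_w$ of these pairs, the bids of $M_0$, and the guessed bids. Then
$$|M|\le(k/\ell+1+r)(\ell+1)+r(\ell+1)+r\ell\le(1+\epsilon)k+7r\ell\le(1+8\epsilon)k.$$

**Stage iv: obtaining a plan.** Optimize the residual instance on $M$, apply Observation 3, and restore the guessed keywords. The resulting plan is feasible and earns at least $(1-2\epsilon)\mathsf{OPT}$. Keep the $k$ bids that earn the most clicks, and drop the keywords that use any other bid. We retain at least
$$\frac{1-2\epsilon}{1+8\epsilon}\,\mathsf{OPT}\ge(1-10\epsilon)\,\mathsf{OPT}.$$
For fixed $r$ and $\epsilon$, every stage takes polynomial time. $\square$

## 7. Conclusion and Future Directions

On auction landscapes, the worst-case performance of mixed concise strategies depends on one number, the number of bids per budget. It is the same whether or not the budgets overlap.

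Three questions remain. First, for fixed menus with $k\ge r$, our results place the worst-case ratio between $1-1/m(k/r-1)$ and $1-1/m(k/r)$, but do not determine it. Second, the proof of Lemma 6 does not give a polynomial-time algorithm when $r$ is part of the input. Third, we do not cover broad match, or keywords that pool different GSP auctions.

## Appendix: Omitted Proofs

**Proof of Lemma 3.** For $t>1$, each of $R(t)$ and $m'(t)$ equals its own average over $[t-1,t]$. By (3), on $(2,\infty)$ each stays between its infimum and supremum on $(1,2]$.

(a) On $(1,2]$, the function $m'(t)=e^{t-1}(e-t)$ is concave. It starts at $e-1$, exceeds $2$ at $t=1.5$, has maximum $e^{e-2}<2.051$, and ends at $e(e-2)>1.95$. This gives the upper bound on $(1,2]$ and the lower bound on $[1.5,2]$. On $(1,1.5]$, concavity gives
$$m'(t)\ge e-1+(3-e)(t-1)\ge2-(3-e)/t.$$

For $t>1$, integration by parts gives $\int_0^1(1-u)\,m'(t-u)\,du=1$. Hence
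$$m'(t)-2=\int_0^1(2u-1)\,m'(t-u)\,du.$$
The right-hand side is at most, in absolute value, a quarter of the oscillation of $m'$ on $(t-1,t)$. The oscillation on $(1,\infty)$ is $e^{e-2}-(e-1)<1/3$. By induction, for integers $n\ge2$ and $t\in[n,n+1)$,
$$|m'(t)-2|\le\frac{2^{-n}}3\le\frac1{4(n+1)}\le\frac{3-e}t.$$

(b) On $[1,2]$, the derivative $R'=m'-2$ vanishes twice. There is a minimum $0.6572\ldots$ near $t=1.477$ and a local maximum $0.672\ldots$ near $t=1.926$. The endpoint values are $e-2$ and $0.670\ldots$. This proves the bounds for $t\ge1$.

On $[0,1]$, $R(t)=e^t-2t$ is positive and convex. Put $h_0=(3-e)/0.8=0.3521\ldots$. Then $R(0)=1$, $R(h_0)=0.7178\ldots<e-2$, and $R(1)=e-2$. Convexity gives the remaining bound.

(c) This is clear on $(0,1]$. For $t>1$, we have $tm'(t)-m(t)=t(m'(t)-2)-R(t)\le3-e-0.657<0$. $\square$

**Proof of Claim 1.** Let $\Delta(t)=N+A(t-\tau)-m(t)$. For $t\le c$ we have $\Delta(t)\le0$. This follows from the convexity of $e^t$ if $\tau<1$, and from Lemma 3(c) if $\tau\ge1$.

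So let $t=c+h$ with $0<h\le\alpha c\rho$. By (5) and Lemma 3(a), $A-m'\le1/c$ on $(c,\infty)$. Therefore
$$\Delta(t)\le\int_c^t(A-m')\le\alpha\rho.\tag{11}$$

Next we bound $D$. Integration by parts gives
$$D(t)=\int_0^1\big[(1-v)-(1-Nv)_+\big]\,m'(t-1+v)\,dv.$$
The kernel is $\alpha/2$ times the triangular density on $[0,1]$ with mode $\delta$. That density stochastically dominates the density $2(1-v)$. Also, $m'(t-1+v)\ge\min\{e^v,e-1\}$, which is nondecreasing in $v$. Hence
$$D(t)\ge\alpha\int_0^1(1-v)\min\{e^v,e-1\}\,dv\ge0.687\,\alpha.\tag{12}$$

*Case 1: $N\le2.4$.* Here $c=1$ and $A-m'\le2.4-(e-1)<0.687$ on $(1,\infty)$. So $\Delta(t)\le0.687\,\alpha\rho\le\rho D(t)$.

In the remaining cases $N>2.4$, and thus $\alpha>7/12$.

*Case 2: $\rho\le0.61$.* Put $d=\rho/e$, so that $d<\alpha$. Write $\beta=\beta_1-\beta_2$, where
$$\beta_1(u)=\int_0^{(\alpha-u)_+}(1-v/d)_+\,dv,\qquad0\le\beta_2(u)\le\big(d/2-(1/\rho-1)u\big)_+.$$
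The function $\beta_1$ is nonincreasing, is supported on $[0,\alpha]$, and has integral $\alpha d/2-d^2/6$. The integral of $\beta_2$ is at most $d^2\rho/(8(1-\rho))$.

Since $t\ge1$, we have $\int_0^am'(t-u)\,du\ge(e-1)a$ for every $a\in[0,1]$. Indeed, $m'\ge e-1$ on $(1,\infty)$, and the average of $e^u$ over any final segment of $[0,1]$ is at least $e-1$. Also $m'\le e$ everywhere. Thus
$$\Gamma(t)\ge(e-1)\Big(\frac{\alpha d}2-\frac{d^2}6\Big)-\frac{e\,d^2\rho}{8(1-\rho)}=\frac{e-1}{2e}\,\rho\Big[\alpha-\rho\Big(\frac1{3e}+\frac{\rho}{4(e-1)(1-\rho)}\Big)\Big].$$
The innermost bracket is below $0.36$. Moreover, $(1+\rho)(\alpha-0.36\rho)\ge\alpha$, because $0.36\cdot1.61<7/12$. So $(1+\rho)\Gamma(t)\ge0.316\,\alpha\rho$. Together with (11) and (12), this proves the claim in this case.

*Case 3: $\rho>0.61$.* Let $\gamma=e-2-0.657<0.0613$. By (5), (11) and Lemma 3(b),
$$\Delta(t)\le(A-2)h+R(c)-R(t)\le(e-2)h/c+\gamma.$$
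Substituting $m(u)=2u+R(u)$ in $D(t)=m(t)-1-N\int_{t-1}^{t-\alpha}m$ gives
$$D(t)=\alpha+R(t)-N\int_{t-1}^{t-\alpha}R\ \ge\ \alpha-\gamma-0.8\,(h_0-h)_+.$$
Here we used Lemma 3(b) and $t-1\ge h$, with $h_0=(3-e)/0.8$ as above.

If $h\ge h_0$, then
$$\Delta(t)\le(e-2)\alpha\rho+\gamma\le\rho(\alpha-\gamma)\le\rho D(t),$$
because $\gamma(1+1/\rho)<0.162<(3-e)\alpha$.

If $h<h_0$, then $h<0.353$, and
$$\Delta(t)\le(e-2)h+0.0613\le0.61\,(0.24+0.8h)\le\rho D(t).\qquad\square$$
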